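# An infeasible full-step interior point algorithm for CQSCO with an approximate Hessian at additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an infeasible interior-point algorithm for convex quadratic symmetric cone optimization whose linear systems contain, in place of the Hessian $\mathcal H$, any operator $\mathcal B$ with $\mathcal B\preceq\mathcal H\preceq\kappa\mathcal B$. We assume that $\kappa$ is known and that a primal-dual optimal solution exists within known bounds. Let $r$ be the rank of the cone and $L$ the logarithm of the ratio of the initial error to the accuracy $\epsilon$. The algorithm finds an $\epsilon$-solution with $O(\sqrt r\,L)$ factorizations, $O(\sqrt\kappa\,L)$ products with $\mathcal H$, and $O((\sqrt r+\sqrt\kappa)L)$ full steps. The standard nested methods have the factor $\sqrt{r\kappa}$ in place of $\sqrt r+\sqrt\kappa$. In particular, the best known iteration bound for the exact Hessian remains valid when the Hessian is misestimated by a factor of order $r$.

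**Keywords** Convex quadratic symmetric cone optimization · Infeasible interior-point method · Preconditioning · Acceleration · Euclidean Jordan algebra

**Mathematics Subject Classification (2010)** 90C51

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. We study the convex quadratic symmetric cone optimization (CQSCO) problem

$$\min\Big\{\langle c,x\rangle+\tfrac12\langle x,\mathcal Hx\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\}\tag{P}$$

together with its dual

$$\max\Big\{b^Ty-\tfrac12\langle x,\mathcal Hx\rangle:\ \mathcal A^Ty-\mathcal Hx+s=c,\ s\in\mathcal K\Big\}.\tag{D}$$

Here $\mathcal A:\mathcal J\to\mathbb R^m$ is linear and surjective, and $\mathcal H$ is self-adjoint and positive semidefinite. An *optimal solution* is a triple $(x,y,s)$ that is feasible for both problems and has $\langle x,s\rangle=0$. An *$\epsilon$-solution* is a triple with $x,s\in\mathcal K$ for which $\langle x,s\rangle$ and the norms of both residuals are at most $\epsilon$.

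Infeasible interior-point methods with full steps were introduced by Roos [15, 16] for linear optimization. Kheirfam [8] gave such a method for CQSCO with Nesterov-Todd (NT) steps. He proved the iteration bound $53r\log(M/\epsilon)$, where $M$ is the largest of the initial gap and residual norms. Gu and Roos [5] disproved a conjecture that would have reduced the dimension factor in Roos' analysis to its square root. The factor $\sqrt r$ is nevertheless available from a feasible start [19], and from an infeasible start through homogeneous models [20, 21]. A recent homogeneous method for quadratic objectives is given in [2].

In every iteration these methods factorize a system that contains $\mathcal H$. This is a major obstacle in CQSCO: for matrices of order $r$, the system is in general dense and of order $r^2$, even when $m$ is small. Suppose that a simpler operator $\mathcal B$ satisfies $\mathcal B\preceq\mathcal H\preceq\kappa\mathcal B$. There are two standard ways to use it. One can solve each Newton system by a preconditioned iterative method, as in the inexact algorithms of Toh [18] and Li and Toh [11] (see also Nesterov and Nemirovsky [14]). Or one can run an accelerated gradient method [1, 12] in the metric of $\mathcal B$ and solve each subproblem by an interior-point method. In both cases the inner and outer bounds multiply. Without logarithmic factors, the counts are as follows.

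| Method | Factorizations | Solves | Products with $\mathcal H$ |
|---|---|---|---|
| Conjugate gradients inside path following | $\sqrt r$ | $\sqrt{r\kappa}$ | $\sqrt{r\kappa}$ |
| Path following inside accelerated gradients | $\sqrt{r\kappa}$ | $\sqrt{r\kappa}$ | $\sqrt\kappa$ |
| Theorem 1 below | $\sqrt r$ | $\sqrt r+\sqrt\kappa$ | $\sqrt\kappa$ |

The purpose of this paper is to prove the last row. As in [8], we start from an infeasible point and assume that an optimal solution exists within known bounds. The choice $\mathcal B=\mathcal H$ is always allowed. It replaces $r$ by $\sqrt r$ in the theorem of [8], which is the order already known from homogeneous models, and we do not lower that exponent. The new point is that the cost of a crude Hessian is added to the cost of path following. We know of no earlier bound of this form.

Several ingredients are borrowed. The outer recursion is Nesterov's acceleration in the form of Auslender and Teboulle [1]. Our treatment of it is related to the primal-dual view of Lan and Zhou [10] and the dissipativity view of Hu and Lessard [6]. Counting different operations separately is the theme of Lan's gradient sliding [9]. Outdated scalings go back to Karmarkar [7], and bounding the length of a path through its energy is a standard device (cf. [13]). Our analysis applies the dissipation inequality of the accelerated recursion to *differences* of iterates. This bounds the total distance travelled in the barrier metric by $O(\sqrt r\,L)$, however many subproblems there are.

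Section 2 collects the facts on Jordan algebras that we use. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 treats the case where $\mathcal B$ is a multiple of the identity, and Section 6 concludes. Arithmetic is exact throughout.

## 2 Preliminaries

We refer to [3] for Euclidean Jordan algebras. The identity element is $e$, and $\operatorname{tr}(e)=r$. We write $\|x\|_F=\langle x,x\rangle^{1/2}$, and $\|x\|_\infty$ for the largest absolute value of an eigenvalue of $x$. Then

$$\|x\circ s\|_F\le\|x\|_F\|s\|_F,\qquad\text{and}\qquad \|x\|_F\le\operatorname{tr}(x)\ \text{ for }x\in\mathcal K.$$

The cone $\mathcal K$ is self-dual, and two orthogonal elements of $\mathcal K$ have a common Jordan frame. For elements, $\preceq$ is the order induced by $\mathcal K$. For self-adjoint operators it is the semidefinite order, and $\|\cdot\|$ is the operator norm.

The quadratic representation is $P(x)y=2x\circ(x\circ y)-x^2\circ y$. For $u\in\operatorname{int}\mathcal K$, the operator $P(u)^{1/2}=P(u^{1/2})$ is positive definite and maps $\operatorname{int}\mathcal K$ onto itself.

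**Lemma 1** *Let $x,s,u\in\operatorname{int}\mathcal K$.*

(a) (Lemma 3.2 in [4]) *There is a unique $w\in\operatorname{int}\mathcal K$, the NT-scaling point, with $x=P(w)s$.*

(b) (Proposition 21 in [17]) *The eigenvalues of $P(x^{1/2})s$ do not change when $(x,s)$ is replaced by $(P(u)^{-1/2}x,P(u)^{1/2}s)$.*

(c) (Lemma 30 in [17]) $\|P(x^{1/2})s-e\|_F\le\|x\circ s-e\|_F$.

**Lemma 2** *Let $x,s,u\in\operatorname{int}\mathcal K$ and $\nu>0$. Let $w$ be the NT-scaling point of $x,s$, and put $v=P(w)^{-1/2}x/\sqrt\nu=P(w)^{1/2}s/\sqrt\nu$. Then*

$$\|v-e\|_F\le\|v^2-e\|_F\le\big\|\nu^{-1}P(u)^{-1/2}x\circ P(u)^{1/2}s-e\big\|_F.$$

*Proof* The first inequality holds because $v$ has positive eigenvalues. Put $x'=P(u)^{-1/2}x/\sqrt\nu$ and $s'=P(u)^{1/2}s/\sqrt\nu$. By Lemma 1(b), both $P(x'^{1/2})s'$ and $P(v^{1/2})v=v^2$ have the eigenvalues of $P(x^{1/2})s/\nu$. Now apply Lemma 1(c) to $x',s'$. □

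## 3 An infeasible algorithm

We assume that an optimal solution $(x^*,y^*,s^*)$ exists and that

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d\tag{1}$$

for given $\rho_p,\rho_d>0$. The starting point is $(\rho_pe,0,\rho_de)$. Its residuals and its error are

$$r_p^0=b-\rho_p\mathcal Ae,\qquad r_d^0=c-\rho_de+\rho_p\mathcal He,\qquad M=\max\{r\rho_p\rho_d,\|r_p^0\|,\|r_d^0\|_F\}.$$

For an accuracy $0<\epsilon\le M$, we set

$$\bar\nu=\frac{\epsilon}{10M},\qquad L=\log\frac1{\bar\nu}.$$

To cover a singular $\mathcal H$ by simple operators $\mathcal B$, we allow a small shift $\gamma$. The main case is $\gamma=0$. We suppose that a self-adjoint positive semidefinite operator $\mathcal B$ and numbers $\kappa\ge1$ and $\gamma$ are given with

$$\mathcal B\preceq\mathcal G:=\mathcal H+\gamma I\preceq\kappa\mathcal B,\qquad 0\le\gamma\le\bar\nu\rho_d/\rho_p.\tag{2}$$

Finally, we require

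$$\rho_p\ge1,\qquad\rho_d\ge(\kappa-1)\|\mathcal B\|\rho_p.\tag{3}$$

For $\gamma=0$, condition (3) can always be met by enlarging $\rho_p$ and $\rho_d$. This affects our bounds only through the logarithm $L$.

We now divide $x$ and $b$ by $\rho_p$, divide $y$, $s$ and $c$ by $\rho_d$, and multiply $\mathcal H$, $\mathcal B$ and $\gamma$ by $\rho_p/\rho_d$. The numbers $\kappa$, $\bar\nu$ and $L$ are kept. Until Section 4.5 we work in these units, in which

$$(x^0,y^0,s^0)=(e,0,e),\qquad x^*,s^*\preceq e,\qquad(\kappa-1)\mathcal B\preceq I,\qquad\gamma\le\bar\nu\le\tfrac1{10}.\tag{4}$$

### 3.1 The perturbed problems

Put $\hat r_d=c-e+\mathcal Ge=r_d^0+\gamma e$. Every iterate will satisfy

$$\mathcal Ax=b-\nu r_p^0,\qquad\mathcal A^Ty-f+s=c-\nu\hat r_d\tag{5}$$

for some $\nu\in[\bar\nu,1]$ and $f\in\mathcal J$. For $\gamma=0$ and $f=\mathcal Hx$, these are the constraints of the perturbed problems in [8]. In our method, $f$ is a substitute for $\mathcal Gx$.

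For the analysis we define

$$p=e-x^*,\qquad q=e-s^*-\gamma x^*,\qquad\tilde x(\nu)=x^*+\nu p,\qquad\tilde s(\nu)=s^*+\gamma x^*+\nu q.$$

Since $x^*$ and $s^*$ are complementary in a common Jordan frame, (4) gives $0\preceq p,q\preceq e$.

**Lemma 3** *Let (5) hold with $\nu\in[\bar\nu,1]$, and put $\xi=x-\tilde x(\nu)$. Then*

$$\xi\in\ker\mathcal A,\qquad\big(s-\tilde s(\nu)\big)-\big(f-\mathcal G\tilde x(\nu)\big)\in\operatorname{range}\mathcal A^T.\tag{6}$$

*If moreover $x,s\in\mathcal K$ and $\langle x,s\rangle\le2\nu r$, then*

$$\nu\operatorname{tr}(x+s)\le5\nu r-\langle\xi,f-\mathcal G\tilde x(\nu)\rangle.\tag{7}$$

*Proof* The triple $(\tilde x(\nu),(1-\nu)y^*,\tilde s(\nu))$ satisfies (5) with $\mathcal G\tilde x(\nu)$ in place of $f$. Indeed, this holds at $\nu=0$ and $\nu=1$, and all terms are affine in $\nu$. Subtraction gives (6).

We have $\tilde x,\tilde s\succeq\nu e$. Since $\gamma\le\nu$,

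$$\langle\tilde x,\tilde s\rangle\le\nu^2r+2\nu(1-\nu)r+(1-\nu)^2\gamma r\le3\nu r.$$

Hence (6) yields

$$\langle\xi,f-\mathcal G\tilde x\rangle=\langle x-\tilde x,s-\tilde s\rangle\le2\nu r+3\nu r-\nu\operatorname{tr}(x+s).\qquad\square$$

### 3.2 The subproblems and the search directions

The parameters of the algorithm are

$$\alpha=\frac1{\sqrt\kappa},\qquad\beta=1+\alpha(\kappa-1),\qquad\theta=\frac\alpha{10},\qquad\eta=\frac1{50},\qquad N=\Big\lceil\frac{4L}\theta\Big\rceil.$$

The barrier parameter follows the schedule

$$\nu_k=\bar\nu+t_k,\qquad t_k=(1-\bar\nu)(1-\theta)^k,$$

so that $\nu_0=1$ and $\nu_k-\nu_{k+1}=\theta t_k$.

In (5) we always take $f=\beta\mathcal Bx+g$. This corresponds to a CQSCO problem with Hessian $\beta\mathcal B$ and a linear term corrected by $g$. Main iteration $k$ starts at $(x^k,y^k,s^k)$ and moves $(\nu,g)$ along the segment from $(\nu_k,g^k)$ to $(\nu_{k+1},g^{k+1})$. Here $z^0=e$, $g^0=(\mathcal G-\beta\mathcal B)e$, and

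$$\begin{aligned}g^{k+1}&=(\mathcal G-\mathcal B)\big((1-\alpha)z^k+\alpha x^k\big)-(\beta-1)\mathcal Bx^k,\\ z^{k+1}&=(1-\alpha)z^k+\alpha x^{k+1}.\end{aligned}\tag{8}$$

After the initialization, this is the only place where $\mathcal H$ is used.

We store the NT-scaling point $w$ of some earlier iterate, together with the value $\hat\nu$ that $\nu$ had at that iterate. With this frozen scaling, define

$$\bar x=\frac{P(w)^{-1/2}x}{\sqrt{\hat\nu}},\quad\bar s=\frac{P(w)^{1/2}s}{\sqrt{\hat\nu}},\quad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt{\hat\nu}},\quad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt{\hat\nu}}.$$

Proximity to the center is measured by

$$\delta=\big\|(\hat\nu/\nu)\,\bar x\circ\bar s-e\big\|_F.$$

A step that covers the fraction $h$ of the segment has $\nu^+=\nu-h\theta t_k$. Its direction solves

$$\begin{aligned}\mathcal A\Delta x&=h\theta t_kr_p^0,\\ \mathcal A^T\Delta y-\beta\mathcal B\Delta x+\Delta s&=h\big(\theta t_k\hat r_d+g^{k+1}-g^k\big),\\ d_x+d_s&=(\nu^+/\hat\nu)e-\bar x\circ\bar s.\end{aligned}\tag{9}$$

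The full step preserves (5). Eliminating $\Delta s$ leaves a system for $(\Delta x,-\Delta y)$ with the nonsingular matrix

$$\begin{pmatrix}\beta\mathcal B+P(w)^{-1}&\mathcal A^T\\ \mathcal A&0\end{pmatrix},\tag{10}$$

which changes only when $w$ does. The solution of (9) is affine in $h$, so two solves with (10) give it for all $h$. The *length* of the step is

$$\ell(h)=\big(\|d_x\|_F^2+\|d_s\|_F^2\big)^{1/2}.$$

Its square is a quadratic polynomial in $h$.

### 3.3 An iteration of the algorithm

A main iteration computes $g^{k+1}$ and then covers the segment by full steps of length at most $\eta$. The scaling is renewed whenever the lengths accumulated since the last renewal reach $\eta$. Figure 1 gives the details.

```
Input: data scaled as in (4); B, κ, γ and the accuracy parameter.
begin
  x := e; y := 0; s := e; z := e; ν := 1;
  w := e; ν̂ := 1; σ := 0; factorize (10);
  for k = 0, ..., N−1 do
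    compute g^{k+1} from (8); ϱ := 1;
    while ϱ > 0 do
      h := the largest of ϱ, ϱ/2, ϱ/4, ... with ℓ(h) ≤ η;
      (x, y, s) := (x, y, s) + (Δx, Δy, Δs);
      ν := ν − hθt_k; ϱ := ϱ − h; σ := σ + ℓ(h);
      if σ ≥ η then
        w := NT-scaling point of x and s;
        ν̂ := ν; σ := 0; factorize (10);
      end
    end
    z := (1−α)z + αx;
  end
end
```

**Fig. 1** The algorithm

We call a step *closing* if $h=\varrho$, and *shortened* otherwise.

## 4 Analysis of the algorithm

### 4.1 Upper bound for $\delta$

**Lemma 4** *At the start of every step, let $\ell^-$ be the length of the preceding step, with $\ell^-=0$ initially. Then $x,s\in\operatorname{int}\mathcal K$ and*

$$\delta\le\frac{\ell^-}{10}\le\frac\eta{10},\qquad0.9\le\frac\nu{\hat\nu}\le1.1,\qquad\|\bar x-e\|_F,\ \|\bar s-e\|_F\le\frac\eta{10}+\sigma.\tag{11}$$

*The same holds after the last step. The fraction $h$ is well defined, and every shortened step has length at least $0.4\eta$.*

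*Proof* Initially (11) is clear. Suppose that it holds at the start of a step.

For $h=0$, the first two equations of (9) give $\hat\nu\langle d_x,d_s\rangle=\beta\langle\Delta x,\mathcal B\Delta x\rangle\ge0$. Therefore

$$\ell(0)\le\|d_x+d_s\|_F=(\nu/\hat\nu)\delta\le0.11\eta,$$

and $h$ is well defined. If the step is shortened, then $\ell(2h)>\eta$. As the direction is affine in $h$, we get $\ell(h)\ge(\ell(2h)-\ell(0))/2\ge0.4\eta$.

Write $\ell=\ell(h)$, $\bar x^+=\bar x+d_x$ and $\bar s^+=\bar s+d_s$. Since $\sigma<\eta$, the elements $\bar x,\bar s,\bar x^+,\bar s^+$ are all within distance $\eta/10+\sigma+\ell\le0.042$ of $e$. In particular, the new iterate is interior. By the third equation of (9),

$$R:=\bar x^+\circ\bar s^+-(\nu^+/\hat\nu)e=(\bar s^+-e)\circ d_x+(\bar x-e)\circ d_s.$$

Thus $\|R\|_F\le0.042\sqrt2\,\ell\le0.06\,\ell$. It follows that

$$|\nu^+/\hat\nu-1|\le\|\bar x^+\circ\bar s^+-e\|_F+\|R\|_F\le2(0.042)+0.042^2+0.0012<0.1.$$

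The new proximity is therefore at most $0.06\,\ell/0.9\le\ell/10$. This proves (11) if the scaling is kept.

If the scaling is renewed, Lemma 2 shows that $\delta$ does not increase. It also shows that $\bar x=\bar s=v$ satisfies $\|v-e\|_F\le\eta/10$. □

In particular, every iterate satisfies

$$\langle x,s\rangle=\hat\nu\operatorname{tr}(\bar x\circ\bar s)\le\nu(r+\sqrt r\,\delta)\le2\nu r,\tag{12}$$

so (7) applies to it.

### 4.2 Upper bound for the step lengths in one main iteration

Let $h_j$ and $\ell_j$ be the fractions and lengths of the steps of main iteration $k$. We define

$$W_k=\sum_j\frac{\ell_j^2}{h_j},\qquad W_{-1}=0.$$

**Lemma 5** *Every main iteration ends after finitely many steps, and*

$$-\langle x^{k+1}-x^k,s^{k+1}-s^k\rangle\ge\nu_k\big(0.32W_k-0.011W_{k-1}\big)-\tfrac54\theta^2t_kr.\tag{13}$$

*Proof* Let $(\Delta_jx,\Delta_js)$ be the $j$th step, and let $\delta_j$ be the proximity at its start. The third equation of (9) gives

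$$\hat\nu\|d_x+d_s\|_F\le\nu\delta_j+h_j\theta t_k\sqrt r.$$

We have $0.9\nu_k\le\nu\le\nu_k$, so (11) gives $\hat\nu\ge0.8\nu_k$ and $\nu^2/\hat\nu\le1.1\nu_k$. Using also $t_k\le\nu_k$, we obtain

$$-\langle\Delta_jx,\Delta_js\rangle=\frac{\hat\nu}2\big(\ell_j^2-\|d_x+d_s\|_F^2\big)\ge\nu_k\big(0.4\ell_j^2-1.1\delta_j^2\big)-\tfrac54h_j^2\theta^2t_kr.\tag{14}$$

Let $(X,S)$ be the sum of the first $J$ steps, and put $\bar h=h_1+\dots+h_J$. The right-hand sides of the first two equations of (9) are fixed vectors multiplied by $h$. Hence $a=\Delta_jx-(h_j/\bar h)X$ lies in $\ker\mathcal A$, and

$$\big\langle\Delta_jx-(h_j/\bar h)X,\ \Delta_js-(h_j/\bar h)S\big\rangle=\beta\langle a,\mathcal Ba\rangle\ge0.$$

Dividing by $h_j$ and summing gives

$$\sum_{j=1}^J\frac{-\langle\Delta_jx,\Delta_js\rangle}{h_j}\le-\frac{\langle X,S\rangle}{\bar h}.\tag{15}$$

Next we show that the iterates of this main iteration are bounded. By (2), $\mathcal B$ and $\mathcal G$ have the same range, and this range contains $g^k$ and $g^{k+1}$. So in (7) we can write $f-\mathcal G\tilde x=\beta\mathcal B\xi+\zeta$, where $\zeta=\beta\mathcal B\tilde x+g-\mathcal G\tilde x$ stays in a bounded subset of $\operatorname{range}\mathcal B$. Then $\langle\xi,\beta\mathcal B\xi+\zeta\rangle$ is bounded below. Since $\nu\ge\bar\nu$, inequality (7) bounds $\operatorname{tr}(x+s)$.

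As $\bar h\ge h_1$, the right-hand side of (15) is bounded independently of $J$. By Lemma 4, a shortened step has $\ell_j\ge0.4\eta$ and thus $\delta_j\le\ell_j/4$. If there were infinitely many shortened steps, then (14) and $\sum h_j\le1$ would make the left-hand side of (15) unbounded. So the main iteration ends.

Now let step $J$ be the closing step, so that $\bar h=1$. There are two cases.

- If $J>1$, step $J-1$ covered at most half of what then remained. Hence $h_J\ge h_{J-1}$, and $\delta_J^2/h_J\le\ell_{J-1}^2/(100h_{J-1})\le W_k/100$.
- If $J=1$, then $h_J=1$ and $\delta_J^2\le(\ell^-)^2/100\le W_{k-1}/100$.

In both cases

$$\sum_j\frac{\delta_j^2}{h_j}\le\Big(\frac1{16}+\frac1{100}\Big)W_k+\frac1{100}W_{k-1}.$$

Substituting this and (14) into (15) gives (13). □

### 4.3 The effect of the approximate Hessian

Define the positive semidefinite operators

$$\mathcal E=\mathcal G-\mathcal B,\qquad\mathcal D=\alpha(\kappa\mathcal B-\mathcal G)=(\beta-1)\mathcal B-\alpha\mathcal E.$$

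Put $f^k=\beta\mathcal Bx^k+g^k$ and $x^{-1}=z^{-1}=e$. Then (8) and the definition of $g^0$ give, for all $k\ge0$,

$$f^k=\mathcal Bx^k+\mathcal Ez^k+\mathcal D(x^k-x^{k-1}),\qquad z^k=(1-\alpha)z^{k-1}+\alpha x^k.\tag{16}$$

On pairs $u=(u_1,u_2)\in\mathcal J\times\mathcal J$ we use the semi-inner product

$$[u,u']=\langle u_1,\mathcal Du_1'\rangle+\frac{1-\alpha}\alpha\langle u_2,\mathcal Eu_2'\rangle,\qquad|u|^2=[u,u].$$

We have $\mathcal D\preceq\alpha(\kappa-1)\mathcal B\preceq\mathcal B/\alpha$. By (4), we also have $\mathcal D/\alpha+\mathcal E=(\kappa-1)\mathcal B\preceq I$. Therefore, for all $u$ and $\xi$,

$$\alpha|u|^2\le\langle u_1,\mathcal Bu_1\rangle+\langle u_2,\mathcal Eu_2\rangle,\qquad\alpha|(\xi,\pm\xi)|^2\le\min\big\{\langle\xi,\mathcal G\xi\rangle,\|\xi\|_F^2\big\}.\tag{17}$$

**Lemma 6** *If $u_2=(1-\alpha)u_2'+\alpha u_1$, then*

$$\big\langle u_1,\ \mathcal Bu_1+\mathcal Eu_2+\mathcal D(u_1-u_1')\big\rangle\ge\big(\tfrac12+\alpha\big)|u|^2-\tfrac12|u'|^2.$$

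*Proof* We have $u_1=u_2+\frac{1-\alpha}\alpha(u_2-u_2')$. So the left-hand side equals

$$\langle u_1,\mathcal Bu_1\rangle+\langle u_2,\mathcal Eu_2\rangle+[u,u-u'].$$

Now use (17) and $[u,u-u']\ge\frac12|u|^2-\frac12|u'|^2$. □

The error caused by using $f^k$ for $\mathcal Gx^k$ is controlled by the velocity

$$\omega^k=(x^k-x^{k-1},\ z^k-z^{k-1}).$$

**Lemma 7** *For every $k\ge0$,*

$$\|f^k-\mathcal Gx^k\|_F^2\le\frac{|\omega^k|^2}\alpha,\qquad\operatorname{tr}(x^k+s^k)\le5r+\frac{|\omega^k|^2}{4\alpha\nu_k}.$$

*Proof* By (16), $x^k-z^k=\frac{1-\alpha}\alpha(z^k-z^{k-1})$. Hence, for every $\xi\in\mathcal J$,

$$\langle\xi,f^k-\mathcal Gx^k\rangle=[(\xi,-\xi),\omega^k].$$

The first claim follows from the Cauchy-Schwarz inequality and (17). For $\xi=x^k-\tilde x(\nu_k)$, the same two facts give

$$\langle\xi,f^k-\mathcal G\tilde x(\nu_k)\rangle\ge\langle\xi,\mathcal G\xi\rangle-\sqrt{\langle\xi,\mathcal G\xi\rangle/\alpha}\;|\omega^k|\ge-\frac{|\omega^k|^2}{4\alpha}.$$

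The second claim now follows from (7). □

### 4.4 Upper bound for the total length

Lemma 5 says that a long move in the barrier metric makes $\langle x^{k+1}-x^k,s^{k+1}-s^k\rangle$ negative. Lemma 6, applied to velocities, limits how negative these products can be in total.

**Lemma 8** *We have*

$$\sum_{k=0}^{N-1}W_k\le10\,\theta^2rN,\qquad\frac{|\omega^N|^2}\alpha\le\bar\nu^2r.$$

*Proof* Put $\pi=(p,p)$, so that $|\pi|^2\le r/\alpha$ by (17). Define

$$u^k=\omega^k+\theta t_k\pi,\qquad V_k=\frac{|u^k|^2}{2t_k},\qquad F_k=\langle x^k,q\rangle+\langle s^k,p\rangle.$$

Since $0\preceq p,q\preceq e$, we have $0\le F_k\le\operatorname{tr}(x^k+s^k)$ and $\langle p,q\rangle\le r$.

Fix $k$ and write $X=x^{k+1}-x^k$ and $S=s^{k+1}-s^k$. Subtracting the relations (6) at $k$ from those at $k+1$ gives

$$\langle X+\theta t_kp,\ S+\theta t_kq\rangle=\langle X+\theta t_kp,\ f^{k+1}-f^k+\theta t_k\mathcal Gp\rangle.\tag{18}$$

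The left-hand side of (18) is at most

$$\langle X,S\rangle+\theta t_k(F_{k+1}-F_k)+\theta^2t_k^2r.\tag{19}$$

To treat the right-hand side, take

$$u=\omega^{k+1}+\theta t_k\pi=u^{k+1}+\theta^2t_k\pi,\qquad u'=u^k.$$

Then $u_1=X+\theta t_kp$. From (16) and $\mathcal G=\mathcal B+\mathcal E$ we get $u_2=(1-\alpha)u_2'+\alpha u_1$ and

$$f^{k+1}-f^k+\theta t_k\mathcal Gp=\mathcal Bu_1+\mathcal Eu_2+\mathcal D(u_1-u_1').$$

So Lemma 6 applies. Young's inequality with parameter $\alpha/(1+\alpha)$, together with $\theta=\alpha/10$, gives

$$(1+\alpha)|u^{k+1}|^2\le(1+2\alpha)|u|^2+\frac6\alpha\theta^4t_k^2|\pi|^2\le(1+2\alpha)|u|^2+0.06\,\theta^2t_k^2r.$$

Also $(1+\alpha)t_{k+1}\ge t_k$. Hence the right-hand side of (18) is at least

$$t_k(V_{k+1}-V_k)-0.03\,\theta^2t_k^2r.\tag{20}$$

We combine (19), (20) and (13), divide by $t_k$, and use $t_k\le1$. With $\chi_k=\nu_k/t_k$, the result is

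$$V_{k+1}-V_k+\chi_k\big(0.32W_k-0.011W_{k-1}\big)\le\theta(F_{k+1}-F_k)+2.28\,\theta^2r.$$

Here $\chi_k\ge1$, and $\chi_k\le\frac{10}9\chi_{k-1}$ for $k\ge1$. Summing over $k$ yields

$$V_N+0.3\sum_{k<N}W_k\le V_0+\theta F_N+2.28\,\theta^2rN.\tag{21}$$

Since $\omega^0=0$, we have $V_0\le\theta^2r/(2\alpha)=\theta r/20$. Moreover,

$$\frac{|\omega^N|^2}\alpha\le\frac{2|u^N|^2+2\theta^2t_N^2|\pi|^2}\alpha\le t_N\Big(\frac{4V_N}\alpha+\frac r{50}\Big).\tag{22}$$

By Lemma 7 and $t_N\le\nu_N$, this gives $\theta F_N\le5.005\,\theta r+V_N/10$. As $\theta N\ge4L>9$, inequality (21) becomes

$$0.9V_N+0.3\sum_{k<N}W_k\le5.06\,\theta r+2.28\,\theta^2rN\le3\theta^2rN.$$

This proves the first claim and shows that $V_N\le\frac{10}3\theta^2rN$.

Finally, $t_N\le\exp(-\theta N)$, and the function $a\mapsto a\exp(-a)$ decreases for $a\ge1$. So (22) gives

$$\frac{|\omega^N|^2}\alpha\le2r\,\theta N\exp(-\theta N)\le8rL\bar\nu^4\le\bar\nu^2r,$$

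where we used $L\le1/\bar\nu$ and $\bar\nu\le1/10$. □

**Corollary 1** *The lengths of all steps add up to at most $13\sqrt r\,L$.*

*Proof* The fractions of all steps add up to $N$. By the Cauchy-Schwarz inequality and Lemma 8, the total length is at most

$$\Big(N\sum_{k<N}W_k\Big)^{1/2}\le\sqrt{10r}\,\theta N.$$

It remains to note that $\theta N\le4L+0.1\le4.05L$. □

### 4.5 Complexity analysis

We return to the original units and state the main result.

**Theorem 1** *Suppose that (P) and (D) have an optimal solution satisfying (1). Let $0<\epsilon\le M$, let (2) and (3) hold, and put $L=\log(10M/\epsilon)$. Then the algorithm finds an $\epsilon$-solution of (P) and (D), using at most*

(i) *$650\sqrt r\,L+1$ factorizations of the matrix (10);*

(ii) *$40\sqrt\kappa\,L+2$ products of $\mathcal H$ with a vector;*

(iii) *$(1625\sqrt r+40\sqrt\kappa)L+1$ full steps, each of which needs two solves with the current factorization.*

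*Proof* Each factorization after the first is preceded by its own group of steps, of total length at least $\eta=1/50$. So (i) follows from Corollary 1.

There is one product with $\mathcal H$ in the initialization and one in each of the $N\le40\sqrt\kappa L+1$ main iterations. This gives (ii).

There are $N$ closing steps, and every other step has length at least $0.4\eta=1/125$. So (iii) also follows from Corollary 1.

It remains to check the accuracy. We have $\nu_N\le\bar\nu+\bar\nu^4\le2\bar\nu$. In the units of (4), Lemmas 7 and 8 give

$$\|f^N-\mathcal Gx^N\|_F\le\bar\nu\sqrt r,\qquad\|x^N\|_F\le6r.$$

By (5), the dual residual is

$$c-\mathcal A^Ty^N+\mathcal Hx^N-s^N=\nu_Nr_d^0+\big(\nu_N\gamma e+\mathcal Gx^N-f^N-\gamma x^N\big).$$

Since $\gamma\le\bar\nu$, the expression in parentheses has norm at most $7.2\,\bar\nu r$.

In the original units, the dual residual therefore has norm at most

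$$2\bar\nu\|r_d^0\|_F+7.2\,\bar\nu r\rho_d\le9.2\,\bar\nu M\le\epsilon,$$

where we used $\rho_p\ge1$. The primal residual is $\nu_Nr_p^0$, whose norm is at most $2\bar\nu M\le\epsilon$. By (12), the gap is at most $2\nu_Nr\rho_p\rho_d\le4\bar\nu M\le\epsilon$. □

## 5 Two applications

We report no numerical experiments. Instead we record two consequences of taking $\mathcal B$ to be a multiple of the identity. The first holds for every positive semidefinite $\mathcal H$, at the price of a sublinear rate.

**Corollary 2** *Suppose that an optimal solution satisfies (1). Let $\lambda\ge\|\mathcal H\|$ be known, and let $\rho_p\ge1$, $\rho_d\ge\lambda\rho_p$ and $0<\epsilon\le M$. Then an $\epsilon$-solution is found with $O(\sqrt{M/\epsilon}\,L)$ products with $\mathcal H$, $O((\sqrt r+\sqrt{M/\epsilon})L)$ full steps, and $O(\sqrt r\,L)$ factorizations in which $\mathcal B$ is a multiple of $I$.*

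*Proof* Take $\gamma=\bar\nu\rho_d/\rho_p$, $\mathcal B=\gamma I$ and $\kappa=1+\lambda/\gamma\le1+10M/\epsilon$. Then (2) and (3) hold, and Theorem 1 applies. □

The second concerns strongly convex semidefinite problems. As is customary, we count an eigenvalue decomposition of order $r$ as $O(r^3)$ operations.

**Corollary 3** *Let $\mathcal J$ consist of the real symmetric matrices of order $r$. Let $\lambda I\preceq\mathcal H\preceq\kappa\lambda I$ with $\lambda>0$, and suppose that a product with $\mathcal H$ costs $T$ operations. Under the hypotheses of Theorem 1 with $\mathcal B=\lambda I$ and $\gamma=0$, an $\epsilon$-solution is found in*

$$O\Big(\big[\sqrt r\,\big((m+1)r^3+m^2r^2\big)+\sqrt\kappa\,\big(T+r^3+mr^2\big)\big]L\Big)$$

*operations.*

*Proof* The operator $\beta\mathcal B+P(w)^{-1}$ is a multiple of the identity plus the map $X\mapsto w^{-1}Xw^{-1}$. It acts entrywise in an eigenbasis of $w$, so its inverse can be applied in $O(r^3)$ operations. Computing $w$, and forming and factorizing the Schur complement of (10), therefore costs $O((m+1)r^3+m^2r^2)$. A step then costs $O(r^3+mr^2)$. Now apply Theorem 1. □

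For example, consider the nearest correlation matrix problem in which the squared entries carry weights from $[1,\kappa]$. Then $m=r$ and $T=O(r^2)$, and the bound is $O((r^{4.5}+\sqrt\kappa\,r^3)L)$. The standard bound for conjugate gradients inside path following has an extra factor $\sqrt r$ in the second term.

## 6 Conclusions

For CQSCO problems with an optimal solution within known bounds, the Hessian in the Newton systems may be replaced by any operator that approximates it within a known factor $\kappa$. The number of factorizations stays $O(\sqrt r\,L)$, and only $O(\sqrt\kappa\,L)$ steps and products are added. We have not tried to optimize the constants. The proof uses the linearity of the gradient when it takes differences in (16), and we leave open whether the same bounds hold for general smooth strongly convex objectives.

## References

1. Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725 (2006)
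2. Cummins, M., Santamaria, M., O'Donoghue, B.: Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403 (2026)
3. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
4. Faybusovich, L.: A Jordan-algebraic approach to potential-reduction algorithms. Math. Z. **239**, 117–129 (2002)
5. Gu, G., Roos, C.: Counterexample to a conjecture on an infeasible interior-point method. SIAM J. Optim. **20**, 1862–1867 (2010)
6. Hu, B., Lessard, L.: Dissipativity theory for Nesterov's accelerated method. In: Proceedings of the 34th International Conference on Machine Learning (2017)
7. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**, 373–395 (1984)
8. Kheirfam, B.: An infeasible full-NT step interior point algorithm for CQSCO. Numer. Algorithms **74**, 93–109 (2017)
9. Lan, G.: Gradient sliding for composite optimization. Math. Program. **159**, 201–235 (2016)
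10. Lan, G., Zhou, Y.: An optimal randomized incremental gradient method. Math. Program. **171**, 167–215 (2018)
11. Li, L., Toh, K.C.: A polynomial-time inexact interior-point method for convex quadratic symmetric cone programming. J. Math-for-Industry **2**, 199–212 (2010)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
13. Nesterov, Y., Nemirovski, A.: Primal central paths and Riemannian distances for convex sets. Found. Comput. Math. **8**, 533–560 (2008)
14. Nesterov, Y., Nemirovsky, A.: Acceleration and parallelization of the path-following interior point method for a linearly constrained convex quadratic problem. SIAM J. Optim. **1**, 548–564 (1991)
15. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4) (2006)
16. Roos, C.: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. SIAM J. Optim. **25**, 102–114 (2015)
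17. Schmieta, S.H., Alizadeh, F.: Extension of primal-dual interior point algorithms to symmetric cones. Math. Program. **96**, 409–438 (2003)
18. Toh, K.C.: An inexact primal-dual path following algorithm for convex quadratic SDP. Math. Program. **112**, 221–254 (2008)
19. Wang, G.Q., Yu, C.J., Teo, K.L.: A new full Nesterov-Todd step feasible interior-point method for convex quadratic symmetric cone optimization. Appl. Math. Comput. **221**, 329–343 (2013)
20. Wu, L., Xiao, W., Braatz, R.D.: EIQP: execution-time-certified and infeasibility-detecting QP solver. arXiv:2502.07738 (2025)
21. Yoshise, A.: Homogeneous algorithms for monotone complementarity problems over symmetric cones. Optimization Online (2008)
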